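# Selective noncentral χ and F tests for groups of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated χ and F tests of Loftus and Taylor give exact selective p-values for the hypothesis that a selected group of variables has no effect. We construct an exact selective p-value for every value of the group's noncentrality parameter, whether or not the error variance is known. The tests are strictly unbiased, which the truncated χ test is not, and they invert to two-sided confidence sets with exact conditional coverage. After any quadratic selection procedure, these sets equal the classical noncentral χ² or F intervals except with a probability exponentially small in the margins of the selection inequalities. The constants depend on neither the sample size nor the group size. The p-values use one auxiliary uniform variable, and the selection procedure is unchanged.

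## 1 Introduction

When a regression model is fixed in advance, the F statistic for a group of variables does more than test for zero effect. Its law depends on the parameters only through the noncentrality $\lambda=\|P\mu\|/\sigma$, where $P$ projects onto the group after adjusting for the rest of the model. This yields an exact unbiased test of each value of $\lambda$, and an exact confidence interval for the effect size.

These properties come from invariance under rotation and rescaling. Conditioning on a selection event generally destroys both symmetries, so the direction of $P\mu$ and the value of $\sigma$ become nuisance parameters. Loftus and Taylor (2015) obtained exact selective p-values for the single value $\lambda=0$.

Theorem 4.1 below gives a p-value $p_\delta$ for every $\delta\ge0$. Conditional on selection, it is uniform if $\lambda=\delta$, stochastically smaller if $\lambda>\delta$, and stochastically larger if $\lambda<\delta$. With high probability it also gives the classical decision whenever the data are far from the selection boundary, or far enough from the hypothesis.

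### 1.1 A two-group example

Let $y=(x,z)\in\mathbb R^r\times\mathbb R^r$ and $\sigma=1$. Run one step of forward stepwise on the groups
$$X_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad X_2=\begin{pmatrix}I\cos\vartheta\\ I\sin\vartheta\end{pmatrix},\qquad 0<\vartheta<\pi/2 .$$
The first group is chosen when $x$ lies outside a ball centered at $z\cot\vartheta$. Because the ball is off center, the selective law of $\|x\|$ depends on the direction of $\mathbb Ex$. This matters even when testing zero effect. Proposition 5.2 shows that the truncated χ test rejects less often under some alternatives than under the null.

### 1.2 Background: truncated tests

Lee et al. (2016) and Fithian, Sun and Taylor (2014) developed exact conditional inference for a linear function of the mean, including unbiased tests. For groups, Loftus and Taylor (2015, Theorems 3.1 and 4.1) condition on everything except the χ or F statistic and truncate its null law.

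The closest later work is Yang, Barber, Jain and Lafferty (2016). For known $\sigma$, they obtain exact intervals for the random target $\langle Py/\|Py\|,\mu\rangle$, and hence a conservative lower bound for $\|P\mu\|$. They note that their method does not in general give a two-sided interval for that norm. Panigrahi, MacDonald and Kessler (2023) give approximate inference after a randomized group lasso.

Truncated tests have been carried over to clustering with known variance (Gao, Bien and Witten, 2024), unknown variance (Yun and Barber, 2023) and unknown covariance (Chen and Gao, 2026). These test for zero effect. A standardized effect is treated in arXiv:2612.47301, for selection rules based on t-statistics, where scale invariance survives. We know of no earlier exact inference for $\lambda$ with unknown variance after general quadratic selection.

### 1.3 The framework

**Definition 1.1.** A selection event is *quadratic* if it agrees, up to a null set, with a nonempty set
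$$E=\{y:Q_j(y)>0,\ 1\le j\le J\},$$
where $J\geq1$ and each $Q_j$ is a polynomial of degree at most two.

Our starting point is the D-method of Wijsman (1958); see also Linnik (1968). In an exponential family with carrier density $h$, it produces similar tests of the form $\alpha+LG/h$, where the differential operator $L$ encodes the hypothesis. Wijsman applied it to the ratio of a normal mean to its standard deviation.

We find the function $G$ that represents the classical test, and multiply it by a weight vanishing outside $E$. The work is to keep the result a distribution function in $\alpha$ while the weight is close to one, uniformly in the dimensions and in $\delta$. The estimates are in the style of Stein (1986).

## 2 Forward stepwise with groups

Grouped forward stepwise repeatedly adds the group with the best penalized residual sum of squares. Each comparison of two groups is a quadratic inequality in $y$. The event of selecting a given ordered active set $A$ is therefore quadratic, also when the stopping time is chosen by AIC or BIC (Loftus and Taylor, 2015, Lemma 2.1 and Section 5). We use nothing else about the algorithm.

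### 2.1 Model and hypotheses

Let $y\sim N(\mu,\sigma^2I_n)$, and let $E$ be the event that $A$ is selected. Let $P$ be an orthogonal projection of rank $r\ge1$ determined by $A$. We test
$$H_\delta:\ \lambda=\delta,\qquad \lambda:=\|P\mu\|/\sigma .$$
Write $x\in\mathbb R^r$ for orthonormal coordinates of $Py$.

*Unknown variance.* Assume that $A$ determines an orthogonal projection $P_0$ of rank $d\ge3$ with $PP_0=0$ and $P_0\mu=0$. An example is the residual projection of a correct model. The truncated F test also needs $P_0\mu=0$ (Chen and Bien, 2020). Put
$$\rho=\|P_0y\|,\qquad \hat\sigma=\rho/\sqrt d,\qquad z=\big((I-P-P_0)y,\ P_0y/\rho\big).$$
Given $z$, the outcome ranges over a *slice* with Euclidean coordinates $(x,\rho)$, $\rho>0$.

*Known variance.* Rescale so that $\sigma=1$, and put $\hat\sigma=1$, $d=\infty$ and $z=(I-P)y$. The slice has coordinates $x$. Expressions involving $d$ are read as limits.

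In both cases the slice coordinates are independent of $z$ before selection. Put $T=\|x\|/\hat\sigma$, so that $T^2/r$ is the F statistic, or $T^2$ the χ² statistic. The *naive p-value* $\bar p_\delta$ is the upper tail probability of $T$ under $H_\delta$, ignoring selection. Define
$$\tau^2=r+\delta^2,\qquad U=(1-2/d)T^2,\qquad v=U+\tau^2,\qquad K=(v+v^2/d)^{1/2},$$
$$Z_\delta=\frac{U-\tau^2}{K},\qquad \Lambda=(1+Z_\delta^2)^{1/2},\qquad \gamma=(1+T^2/d)^{1/2}.$$
Thus $Z_\delta$ is a Wald-type statistic for $H_\delta$. Since $v\ge1$ and $d\ge3$, we have $K\le2v$, $\Lambda\le2v/K$, $T^2\le3v$ and $\gamma^2\le3K^2/v$. Consequently
$$\tau\le K,\qquad v/\sqrt d\le K,\qquad \gamma T\le3K,\qquad \gamma^2\Lambda\le6K. \tag{1}$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.2 Margins of the selection inequalities

Let $\nabla$ and $\nabla^2$ be the Euclidean gradient and Hessian on the slice. Where $Q_j\ge0$, define
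$$\xi_j=\frac{Q_j}{\hat\sigma\big(\|\nabla Q_j\|^2+\|\nabla^2Q_j\|_{\rm op}\,Q_j+\hat\sigma^2\|\nabla^2Q_j\|_F^2\big)^{1/2}},\qquad D_j=\sqrt d\,\log\Big(1+\frac{\xi_j}{\sqrt d}\Big).$$
We call $D_j$ the *margin* of inequality $j$. For an affine inequality and known variance, it is the distance within the slice to the boundary, in standard deviations. If $Q_j$ is a positive constant on the slice, we set $D_j=\infty$ and drop that inequality. Put
$$\Xi_j=D_j+\Lambda\tanh D_j,\qquad |F|_*=\hat\sigma\|\nabla F\|+\hat\sigma^2\|\nabla^2F\|_F .$$

**Lemma 2.1.** The function $\Xi_j$ is smooth near $\{Q_j\ge0\}$. On that set it vanishes exactly where $Q_j$ does, and $|\Xi_j|_*\le C\Lambda$.

*Proof.* We use the product and chain rules
$$|F_1F_2|_*\le|F_1||F_2|_*+|F_2||F_1|_*+2|F_1|_*|F_2|_*,\qquad |\psi(F)|_*\le|\psi'||F|_*+|\psi''||F|_*^2 .$$
Drop the index $j$. Let $B=\nabla^2Q$, and let $S$ be the expression in parentheses in the definition of $\xi$. Since $Q$ is nonconstant, $S>0$ on $\{Q\ge0\}$. This gives the claims about smoothness and zeros.

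The function $\hat\sigma$ is affine with $\|\nabla\hat\sigma\|=d^{-1/2}$, and
$$\nabla S=(2B+\|B\|_{\rm op}I)\nabla Q+2\|B\|_F^2\,\hat\sigma\nabla\hat\sigma,$$
$$\nabla^2S=2B^2+\|B\|_{\rm op}B+2\|B\|_F^2\,\nabla\hat\sigma\nabla\hat\sigma^T.$$
With $\epsilon=\hat\sigma\|B\|_{\rm op}S^{-1/2}+d^{-1/2}\le2$, these give $|S|_*\le6\epsilon S$ and $|\hat\sigma|_*\le\epsilon\hat\sigma$. Hence $R=\hat\sigma^{-1}S^{-1/2}$ satisfies $|R|_*\le C\epsilon R$. Also $|Q|_*\le2/R$ and $\epsilon\xi\le1+\xi/\sqrt d$. As $\xi=QR$, we get $|\xi|_*\le C(1+\xi/\sqrt d)$. The chain rule then gives $|D|_*\le C$.

Direct differentiation gives $|U|_*\le C(T+\sqrt r+U/\sqrt d)\le CK$. As functions of $v$, we have $0\le vK'\le K$ and $v^2|K''|\le K$, so $|Z_\delta'|\le2/K$ and $|Z_\delta''|\le5/(vK)$. Therefore $|Z_\delta|_*\le C$ and $|\Lambda|_*\le C$. The product and chain rules complete the proof. ∎

## 3 Noncentral χ and F tests without selection

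### 3.1 An integration by parts identity

For unknown variance, use coordinates $(x,q)$ with $q=\|x\|^2+\rho^2$. The symbols $\nabla_x$ and $\Delta_x$ denote derivatives at fixed $q$. Set
$$h=\hat\sigma^{d-2},\qquad L=\Delta_x-2\delta^2\partial_q\qquad(\sigma\text{ unknown}),$$
$$h=e^{-\|x\|^2/2},\qquad L=\Delta_x-\delta^2\qquad(\sigma\text{ known}).$$
For known variance, terms below containing $\partial_q$ or $\partial_\rho$ are omitted.

**Lemma 3.1.** Let $W$ be a $C^1$ function on the slice with locally Lipschitz gradient. Suppose that $W/(\hat\sigma^2h)$, $\nabla_xW/(\hat\sigma h)$, $\partial_qW/h$ and $LW/h$ are bounded. Then, before selection,
$$\mathbb E[LW/h]=\sigma^{-2}(\lambda^2-\delta^2)\,\mathbb E[W/h].$$

*Proof.* Let $\theta=\mathbb Ex$. For unknown variance, the density of $(x,q)$ on $\{q>\|x\|^2\}$ is proportional to
$$h\exp\{\theta^Tx/\sigma^2-q/(2\sigma^2)\}.$$
Integrate by parts twice in $x$ and once in $q$. Then $\Delta_x$ contributes $\|\theta\|^2/\sigma^4$, and $\partial_q$ contributes $1/(2\sigma^2)$. All terms are integrable. The boundary terms vanish because $W=O(\rho^d)$ and $\nabla_xW=O(\rho^{d-1})$. For known variance the density is proportional to $he^{\theta^Tx}$, and the integration in $x$ suffices. ∎

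### 3.2 Representing the naive test

Put $s=T/\gamma\in[0,\sqrt d)$, an increasing function of $T$. Then $\gamma^{-2}=1-s^2/d$. Define
$$H=(1-s^2/d)^{d/2},\qquad h_0=\gamma^2H,\qquad \omega=s^{r-1}e^{\delta^2s^2/(2d)},$$
$$\Psi=e^{-\delta^2s^2/(2d)}\,{}_1F_1\Big(\frac{r+d}2;\frac r2;\frac{\delta^2s^2}{2d}\Big).$$
For $d=\infty$, read $H=h_0=e^{-s^2/2}$ and $\Psi={}_0F_1(;r/2;\delta^2s^2/4)$.

Under $H_\delta$ without selection, $s^2/d$ is noncentral beta, or $s$ is noncentral χ. In either case $s$ has density $f\propto\omega\Psi h_0$. Write $\bar p=\bar p(s)$ for its survival function, which is the naive p-value.

The hypergeometric differential equation says that $\mathcal L\Psi=0$, where
$$\mathcal L\Gamma=\Gamma''+\Big(\frac{r-1}s+\frac{\delta^2s}d\Big)\Gamma'-\delta^2\Gamma=\frac{(\omega\Gamma')'}{\omega}-\delta^2\Gamma .$$
Let $m=\Psi'/\Psi$. Since $\omega\Psi'=\delta^2\int_0^s\omega\Psi$, we have $m\ge0$. Then $m'\le\delta^2-m^2$ and $m(0)=0$, so $m\le\delta$. The equation $\mathcal L\Psi=0$ also gives
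$$f\,\frac{\mathcal L\Gamma}{h_0}=\Big(f\,\frac{\Gamma'-m\Gamma}{h_0}\Big)'. \tag{2}$$

Call a bounded function $\varphi(s)$ *normalized* if
$$\Big|\int_s^{\sqrt d}\varphi f\Big|\le\min(\bar p,1-\bar p)\quad\text{for all }s.$$
In particular $\int\varphi f=0$. For such a function define
$$k=\frac1f\int_s^{\sqrt d}\varphi f,\qquad \Gamma=\Psi\int_s^{\sqrt d}\frac{kh_0}{\Psi},\qquad g=\frac\Gamma H,\qquad b=mg-\gamma^2k . \tag{3}$$
All four are linear in $\varphi$. We have $\Gamma'-m\Gamma=-kh_0$, so $\mathcal L\Gamma=\varphi h_0$ almost everywhere by (2). The next lemma is the main estimate.

**Lemma 3.2.** If $\varphi$ is normalized, then $|g|\le C/(K\Lambda)$ and $|b|\le C/\Lambda$.

*Proof.* Let $a=\frac12\int|U-\tau^2|f$ and $N=\max(|U-\tau^2|,a)$.

*Step 1: a lower bound for $N$.* Under $H_\delta$, $U=X(d-2)/Y$ with independent $X\sim\chi_r^2(\delta^2)$ and $Y\sim\chi_d^2$. Here $\mathbb EX=\tau^2$ and $\mathbb E[(d-2)/Y]=1$. For known variance, $U=X$. Conditional Jensen gives
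$$2a\ge\max\big\{\mathbb E|X-\tau^2|,\ \tau^2\,\mathbb E|(d-2)/Y-1|\big\}.$$
A change of density shows that
$$\mathbb E|(d-2)/Y-1|=\mathbb E|\chi^2_{d-2}/(d-2)-1|. \tag{4}$$
A central or noncentral χ² variable with at least one degree of freedom has kurtosis at most 15. By Hölder's inequality, its mean absolute deviation is at least $15^{-1/2}$ times its standard deviation. Therefore
$$\tau+\tau^2/\sqrt d\le Ca. \tag{5}$$
If $U\le2\tau^2$, this gives $K\le Ca$. Otherwise $K\le2v\le6(U-\tau^2)$. In both cases
$$K\Lambda\le K+|U-\tau^2|\le CN. \tag{6}$$

*Step 2: a bound for $k$.* Differentiation gives $H'=-sh_0$ and $\mathcal LH=(U-\tau^2)h_0$. Put $\kappa=s+m/\gamma^2$. Then (2) gives $(\kappa f)'=(\tau^2-U)f$. As $\kappa f$ vanishes at both ends of the range,
$$\kappa f=\int_0^s(\tau^2-U)f=\int_s^{\sqrt d}(U-\tau^2)f .$$
Since $U$ increases with $s$, it follows that $\kappa f\ge|U-\tau^2|\min(\bar p,1-\bar p)$.

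As a function of $\bar p$, the quantity $\kappa f$ is concave, vanishes at 0 and 1, and has maximum $a$. So also $\kappa f\ge a\min(\bar p,1-\bar p)$. Together these give
$$|k|\le\kappa/N. \tag{7}$$

*Step 3: a bound for $g$.* We have $-(H/\Psi)'=\kappa h_0/\Psi$. Thus $g(s)$ is the mean of $k/\kappa$ under the probability measure on $(s,\sqrt d)$ whose tail at $s'$ is
$$\frac{(H/\Psi)(s')}{(H/\Psi)(s)}\le\frac{H(s')}{H(s)}.$$
If $U(s)\ge\tau^2-a$, then $N(s')\ge N(s)$ for $s'\ge s$, and (7) gives $|g|\le1/N$.

Otherwise $N(s)=\tau^2-U(s)$. Choose $s_1$ with $U(s_1)=U(s)+N(s)/2$. The interval $(s,s_1)$ contributes at most $2/N(s)$ to $|g(s)|$. For $U\le\tau^2$,
$$-\frac{\partial\log H}{\partial U}=\frac d{2(d-2+U)}\ge\frac1{2(1+\tau^2/d)} .$$
So by (5) the mass beyond $s_1$ is at most
$$\exp\Big\{-\frac{N(s)}{4(1+\tau^2/d)}\Big\}\le\frac{4(1+\tau^2/d)}{N(s)}\le\frac{Ca}{N(s)}.$$
Since $|k/\kappa|\le1/a$ everywhere, we conclude that $|g|\le C/N$.

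Finally, $\gamma^2\kappa\le\gamma T+\delta\le4K$ and $m\le K$ by (1). Hence $|b|\le CK/N$. Both claims now follow from (6). ∎

We next regard $G=\hat\sigma^2h\,g(s)$ as a function on the slice.

**Lemma 3.3.** Let $\varphi$ be normalized. For every $C^2$ function $w$,
$$L(wG)/h=w\varphi+\mathcal Dw\quad\text{a.e.},\qquad \mathcal Dw=\operatorname{Tr}(\Sigma\nabla^2w)+\beta^T\nabla w,$$
where $\Sigma$ and $\beta$ are linear in $\varphi$ and satisfy
$$\|\Sigma\|_F\le C\hat\sigma^2/\Lambda,\qquad\|\Sigma\|_{\rm op}\le C\hat\sigma^2/\Lambda^2,\qquad\|\beta\|\le C\hat\sigma/\Lambda .$$
If $w$, $\hat\sigma\|\nabla w\|/\Lambda$ and $\mathcal Dw$ are bounded, then Lemma 3.1 applies to $W=wG$.

*Proof.* For unknown variance, $G=(q/d)^{d/2}\,\Gamma(\|x\|\sqrt{d/q})$. For known variance, $G=\Gamma(\|x\|)$. Near zero, $\Gamma'=O(s)$, and $\Gamma''$ is bounded by the differential equation. So $G$ has a locally Lipschitz gradient. With $u=x/\|x\|$, differentiation gives
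$$LG=h\,\frac{\mathcal L\Gamma}{h_0}=h\varphi,\qquad \nabla_xG=\frac{\hat\sigma hb}{\gamma}\,u,\qquad \partial_qG=\frac h{2\gamma^2}\Big(g-\frac{sb}d\Big). \tag{8}$$

We have $\nabla_x=\Theta^T\nabla$, where $\Theta^T=(I,\,-x/\rho)$ for unknown variance and $\Theta=I$ for known variance. Also $\partial_q=(2\rho)^{-1}\partial_\rho$ and $\Delta_x\rho=-(r+T^2/d)/\rho$. The product rule gives the stated form, with
$$\Sigma=\hat\sigma^2g\,\Theta\Theta^T,\qquad \beta=\frac{2\hat\sigma b}{\gamma}\,\Theta u-\hat\sigma g\,\frac{\tau^2+T^2/d}{\sqrt d}\,e_\rho ,$$
where $e_\rho$ is the unit vector in the $\rho$ direction. The eigenvalues of $\Theta^T\Theta$ are $\gamma^2,1,\dots,1$, and $\tau^2+T^2/d\le v$. The three bounds follow from Lemma 3.2 and (1).

For the last claim, (8) controls the terms in which $G$ is differentiated. The others satisfy $\|G\nabla_xw\|=O(\hat\sigma h\gamma/K)=O(\hat\sigma h)$ and $G\,\partial_qw=O(h)$. ∎

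## 4 Selective noncentral significance test

### 4.1 The p-value and its distribution

For $0<c\le1$, define the weight
$$w=\prod_j\big(1-e^{-c\,\Xi_j}\big)^3\ \text{ on }E,\qquad w=0\ \text{ off }E. \tag{9}$$
Each factor vanishes to third order where $Q_j=0$. Hence $w$ is $C^2$ on the slice, and its first two derivatives vanish off $E$.

**Lemma 4.1.** We have $\hat\sigma\|\nabla w\|\le C\Lambda$. There is an absolute constant $C_0\ge1$ such that $|\mathcal Dw|\le C_0c\,(1-w)$ for every normalized $\varphi$.

*Proof.* On $E$, put $\eta_j=1/(e^{c\Xi_j}-1)$ and $\eta=\sum_j\eta_j$. Then
$$w=\prod_j(1+\eta_j)^{-3}\le(1+\eta)^{-3},\qquad \nabla w=3cw\sum_j\eta_j\nabla\Xi_j.$$
With Lemma 2.1, this gives the first claim. Differentiating again,
$$\frac{\mathcal Dw}w=3c\sum_j\eta_j\mathcal D\Xi_j-3c^2\sum_j\eta_j(1+\eta_j)\nabla\Xi_j^T\Sigma\nabla\Xi_j+9c^2\sum_{i,j}\eta_i\eta_j\nabla\Xi_i^T\Sigma\nabla\Xi_j .$$
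By Lemmas 2.1 and 3.3, both $|\mathcal D\Xi_j|$ and $|\nabla\Xi_i^T\Sigma\nabla\Xi_j|$ are at most $C$. Therefore
$$|\mathcal Dw|\le Ccw(\eta+\eta^2)\le Cc\,\frac{\eta}{1+\eta}\le Cc(1-w).\qquad∎$$

Fix $\alpha_0\in(0,1/2)$, the smallest level at which we seek agreement with the naive test. Set $c=\alpha_0/C_0$. For $\alpha_0\le\alpha\le1-\alpha_0$, let $\bar\phi_\alpha=\mathbf 1\{\bar p_\delta\le\alpha\}$. Extend this linearly in $\alpha$ to $\bar\phi_0=0$ and $\bar\phi_1=1$.

Put $\varphi_\alpha=\bar\phi_\alpha-\alpha$. This is normalized, since it has null mean zero and is bounded by one. Let $g_\alpha$, $G_\alpha$ and $\mathcal D_\alpha$ be the corresponding objects of Section 3. Draw a single $V\sim U[0,1]$ independent of $y$, to be used for all $\delta$, and define
$$\phi_\alpha=w\bar\phi_\alpha+(1-w)\alpha+\mathcal D_\alpha w,\qquad p_\delta=\inf\{\alpha:\phi_\alpha\ge V\}. \tag{10}$$

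**Theorem 4.1.** Assume the model of Section 2.1, with known or unknown variance and a quadratic selection event.

(i) For every $\delta\ge0$ and $0<\alpha<1$,
$$\mathbb P(p_\delta\le\alpha\mid A,z)=\alpha+(\lambda^2-\delta^2)\,\mathbb E\Big[\frac{\hat\sigma^2}{\sigma^2}\,w\,g_\alpha\ \Big|\ A,z\Big], \tag{11}$$
and the expectation is strictly positive. In particular, $p_\delta\mid A\sim U[0,1]$ under $H_\delta$. The rejection probability exceeds $\alpha$ if $\lambda>\delta$, and is below $\alpha$ if $\lambda<\delta$.

(ii) Let $\zeta\ge0$. Given $y\in E$, with probability at least
$$1-6\sum_{j}\exp\{-c\,(D_j+\zeta\tanh D_j)\}, \tag{12}$$
the equivalence $p_\delta\le\alpha\iff\bar p_\delta\le\alpha$ holds simultaneously for all $\alpha\in[\alpha_0,1-\alpha_0]$ and all $\delta$ with $|Z_\delta|\ge\zeta$.

*Proof.* We first show that $\alpha\mapsto\phi_\alpha$ is a distribution function. For $\alpha\in[\alpha_0,1-\alpha_0]$,
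$$\int_s^{\sqrt d}\varphi_\alpha f=\min(\alpha,\bar p)-\alpha\bar p. \tag{13}$$
The derivative in $\alpha$ is $1-\bar p$ when $\bar p>\alpha$, and $-\bar p$ when $\bar p<\alpha$. In both cases its absolute value is at most $\bar p(1-\bar p)/\alpha_0$. On the two end intervals the integral is linear in $\alpha$, with absolute slope at most $\min(\bar p,1-\bar p)/\alpha_0$.

Hence $\alpha_0(\varphi_{\alpha'}-\varphi_\alpha)/(\alpha'-\alpha)$ is normalized whenever $\alpha<\alpha'$. By linearity and Lemma 4.1,
$$|\mathcal D_{\alpha'}w-\mathcal D_\alpha w|\le(\alpha'-\alpha)(1-w).$$
So $R_\alpha=(1-w)\alpha+\mathcal D_\alpha w$ is continuous and nondecreasing, with $R_0=0$ and $R_1=1-w$. Thus $\phi_\alpha=w\bar\phi_\alpha+R_\alpha$ is a distribution function, and $\mathbb P(p_\delta\le\alpha\mid y)=\phi_\alpha$.

By Lemma 3.3, $\phi_\alpha-\alpha=L(wG_\alpha)/h$, and this vanishes off $E$. Lemma 3.1, applied on each slice, gives
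$$\mathbb E[(\phi_\alpha-\alpha)\mathbf 1_E\mid z]=\sigma^{-2}(\lambda^2-\delta^2)\,\mathbb E[\hat\sigma^2wg_\alpha\mid z].$$
Dividing by $\mathbb P(E\mid z)$ proves (11). By (13) and its linear extension, the function $k$ in (3) is positive for $0<\alpha<1$. So $g_\alpha>0$. Since $w>0$ on $E$, part (i) follows.

For (ii), let $\epsilon$ be three times the sum in (12). It does not depend on $\delta$. If $|Z_\delta|\ge\zeta$, then (9) gives $1-w\le\epsilon$. Hence $\phi_\alpha\le\epsilon$ when $\bar\phi_\alpha=0$, and $\phi_\alpha\ge1-\epsilon$ when $\bar\phi_\alpha=1$. All the stated equivalences therefore hold on $\{\epsilon<V\le1-\epsilon\}$. ∎

Inverting the tests and taking $\zeta=0$ gives the following.

**Corollary 4.1.** The set $\{\delta\ge0:\alpha/2<p_\delta\le1-\alpha/2\}$ covers $\lambda$ with probability exactly $1-\alpha$, conditional on $A$. If $\alpha\ge2\alpha_0$, then given $y$ it equals the classical noncentral F (or χ²) interval with probability at least $1-6\sum_je^{-cD_j}$.

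For example, if $\mu\in E$ is fixed and $\sigma\to0$, every margin tends to infinity in probability. The exact selective set then equals the classical interval with probability tending to one.

### 4.2 Computation and other selection rules

Evaluating (10) requires the one-dimensional integrals (3) and two derivatives of the explicit product (9) at the observed outcome. No integration over $E$ is needed.

Part (i) of the theorem extends to any event that agrees, up to a null set, with an open set $E$. Choose smooth functions $\psi_i\ge0$ with compact supports in $E$, whose positivity sets cover $E$. Put $\Xi=\sum_i\epsilon_i\psi_i$, with $\epsilon_i>0$ so small that the series converges in $C^2$ and $|\Xi|_*\le1$ on every slice. Using this single function in (9), the proofs of Lemma 4.1 and part (i) are unchanged.

## 5 Theory and power

The term $\zeta\tanh D_j$ in (12) gives power even when the margins are small. Put
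$$v_*=2r+\lambda^2+\delta^2,\qquad K_*=(v_*+v_*^2/d)^{1/2},\qquad \Delta=|\lambda^2-\delta^2|/K_* .$$
Thus $\Delta$ measures the separation in units of the spread of the classical statistic.

**Proposition 5.1.** Let $\alpha\in[\alpha_0,1-\alpha_0]$. If $\lambda>\delta$, then
$$\mathbb P(p_\delta>\alpha\mid A)\le\frac{CJ}{\mathbb P(A)}\,(\alpha_0\Delta)^{-1/3}.$$
If $\lambda<\delta$, the same bound holds for $\mathbb P(p_\delta\le\alpha\mid A)$.

*Proof.* We may assume that $\alpha_0\Delta$ exceeds a large absolute constant. We bound probabilities before selection, and divide by $\mathbb P(A)$ at the end.

The representation of $U$ in Lemma 3.2 and (4) give $\mathbb E|U-r-\lambda^2|\le CK_*$. Likewise $\int|U-\tau^2|f\le CK_*$. Outside an event of probability $C/\Delta$, we therefore have $|U-r-\lambda^2|\le\Delta K_*/2$. In that case $K\le3K_*/2$, so $|Z_\delta|\ge\Delta/3$, and $Z_\delta$ has the sign of $\lambda-\delta$. Markov's inequality under $H_\delta$ puts $\bar p_\delta$ within $C/\Delta<\alpha_0$ of the appropriate end of $[0,1]$.

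By Theorem 4.1(ii), it remains to bound $6\sum_j\mathbb E[e^{-(c\Delta/3)\tanh D_j}\mathbf 1_E]$. It suffices to show, for small $\epsilon$, that
$$\mathbb P(y\in E,\ \tanh D_j\le\epsilon)\le C\epsilon^{1/3}. \tag{14}$$
On this event $\xi_j\le2\epsilon$, which implies $0<Q_j\le C\epsilon|Q_j|_*$.

Derivative norms on a slice are at most those on $\mathbb R^n$. In terms of the latter,
$$\nu^2:=\operatorname{Var}Q_j(y)=\sigma^2\|\nabla Q_j(\mu)\|^2+\tfrac12\sigma^4\|\nabla^2Q_j\|_F^2 .$$
Since $\mathbb E\hat\sigma^2=\sigma^2$, Cauchy–Schwarz gives $\mathbb E|Q_j|_*\le C\nu$. So $|Q_j|_*\le\epsilon^{-1/3}\nu$ except with probability $C\epsilon^{1/3}$.

Carbery and Wright (2001) show that $\mathbb P\{|Q|\le t(\mathbb EQ^2)^{1/2}\}\le C\sqrt t$ for every nonzero polynomial $Q$ of degree at most two in a Gaussian vector. Taking $t=C\epsilon^{2/3}$ proves (14). ∎

For known variance and $\delta=0$, with $J/\mathbb P(A)$ bounded, the power therefore tends to one when $\lambda/r^{1/4}\to\infty$. This is the minimax detection rate without selection (Baraud, 2002).

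The unbiasedness in Theorem 4.1 is a gain even at $\delta=0$.

**Proposition 5.2.** In the example of Section 1.1, the truncated χ test is biased conditional on selecting the first group, for every $r$, $\vartheta$ and $\alpha\in(0,1)$.

*Proof.* With $u=x/\|x\|$, the selection event is $T>\ell$, where
$$\ell=u^Tz\cot\vartheta+\big\{(u^Tz\cot\vartheta)^2+\|z\|^2\big\}^{1/2}.$$
For $z\neq0$, this is strictly increasing in $u^Tz$. Let $f_r$ be the $\chi_r$ density. The test rejects when $T\ge t(\ell)$, where $\int_{t(\ell)}^\infty f_r=\alpha\int_\ell^\infty f_r$.

Take $\mu=(\epsilon e,e)$ with $e\ne0$. The quantity $\mathbb P(\text{reject},A)-\alpha\mathbb P(A)$ vanishes at $\epsilon=0$. Its derivative there is $\mathbb E[e^Tu\,I(\ell)]$, where
$$I(\ell)=\int_{t(\ell)}^\infty sf_r(s)\,ds-\alpha\int_\ell^\infty sf_r(s)\,ds,\qquad I'(\ell)=-\alpha f_r(\ell)\{t(\ell)-\ell\}<0 .$$
Averaging over the uniform direction gives $\mathbb E[uI(\ell)\mid z]=-\psi(\|z\|)z$ with $\psi>0$. Pairing $z$ with $-z$ shows that $\mathbb E[\psi(\|z\|)e^Tz]>0$. The derivative is negative, so the power is below $\alpha$ for small $\epsilon>0$. ∎

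Our result has three apparent weaknesses. Small margins require large separation. The p-value need not be monotone in $\delta$, so the confidence set need not be an interval. With unknown variance, $\Delta\le\sqrt d$, so the power bound saturates. None of these can be removed in general. Part (ii) below uses the argument of Gleser and Hwang (1987) and Dufour (1997).

**Proposition 5.3.** The following hold for all procedures, randomized or not.

(i) Let $\sigma=1$ be known, let $E$ be a slab of width $\ell$ in the coordinate $x_1$, and let $\mathbb Ex=\lambda e_1$. Every selective level-$\alpha$ test of $H_\delta$ accepts with probability at least $(1-\alpha)e^{-\ell|\lambda-\delta|}$.

(ii) Let $\sigma$ be unknown and $E$ bounded. At each fixed parameter, the acceptance probability of any selective level-$\alpha$ test of $H_\delta$ has a positive lower bound independent of $\delta$. Moreover, if exact selective p-values $p'_\delta$ are monotone in $\delta$, then each is uniform under every parameter, and so has only trivial power.

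*Proof.* For (i), compare with $\mathbb Ex=\delta e_1$, keeping the rest of $\mu$ fixed. The conditional likelihood ratio is proportional to $e^{(\lambda-\delta)x_1}$ and has null mean one. It is therefore at least $e^{-\ell|\lambda-\delta|}$ on $E$.

For (ii), take $\mu=\sigma\delta e$, with $e$ a unit vector in the range of $P$, and let $\sigma\to\infty$. For every $\delta$, the conditional law of $y$ converges in total variation to the uniform law on $E$. Under that law, each test accepts with probability at least $1-\alpha$. Any fixed conditional Gaussian density is bounded below on $E$, which proves the first claim.

Under the uniform law on $E$, every $p'_\delta$ is also uniform. Ordered variables with the same distribution are almost surely equal. By absolute continuity, $p'_\delta=p'_\lambda$ almost surely under the true parameter, and $p'_\lambda$ is uniform there. ∎

We have not optimized $C_0$, and we report no numerical experiments. At moderate margins the randomization can dominate, so we do not claim that $p_0$ is always more powerful than the truncated tests. The advance over those tests is exact and unbiased inference at every effect size, including when the variance is unknown.
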